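# Diffusion Learning under Arbitrary Participation: Exact Conditions for Zero Drift and Optimal Mean-Square Deviation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local updates and partial agent participation make diffusion learning practical on edge devices, but they shift its limit point and inflate its mean-square deviation (MSD). This paper determines when these losses can be avoided, without any statistical model of participation. We propose one recursion in which each agent stores three vectors and a counter, transmits one vector, and knows nothing about the schedule. For a small enough step-size, it converges almost surely to the true minimizer whenever the links used infinitely often connect the network. Absences may be arbitrarily long and may depend on past data. When every agent supplies a non-vanishing share of the samples, each agent also attains the centralized Cramér–Rao MSD, constant included, provided the network reconnects within $o(n)$ samples after the $n$-th one. Both conditions are necessary, even for algorithms that know the schedule and exchange raw data.

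**Index Terms:** distributed learning, diffusion algorithm, local updates, partial agent participation, asymptotic efficiency

## I. Introduction

Networks of edge devices learn by alternating local computation with exchanges between neighbors. Communication is expensive, so agents make many local updates between exchanges. Devices are also unreliable, so only some of them are active at any time.

Rizk, Yuan and Sayed [1] studied diffusion learning with both features, continuing the analysis of asynchronous networks in [2]. Agent $k$ is active independently with probability $q_k$ and then makes $T$ local updates. They derived the MSD of the algorithm and showed that it drifts to the minimizer of $\sum_k q_kJ_k$ instead of $\sum_kJ_k$. Their correction for the drift requires knowledge of $q_k$.

Other remedies for the drift also restrict participation. With a server, one can handle fixed but unknown probabilities [3], [4], or store one vector per agent and limit the length of absences [5]. Without a server, analyses of gradient tracking require mixing over windows of bounded length [6], [7]. Mere infinitely-often connectivity is known to suffice for noiseless consensus [8] and for scalar optimization with exactly known costs [9].

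A separate line of work seeks the smallest possible MSD, which a single agent attains by iterate averaging [10]. Networks attain it when all agents sample at every step and the links follow a statistical model [11], [12]. For Local SGD with full participation, the result of [13] requires more than order $\sqrt n$ communication rounds for $n$ samples. Its covariance is inflated by $1/(1-b^2)$ when block $i$ has $i^b$ local updates. Geometrically growing batches need fewer rounds [14], but the algorithm must then control the sampling.

These results leave two questions open. On which participation schedules can the drift be removed? On which can every agent match a fusion center that sees all the samples? This paper makes the following contributions:

- We propose a diffusion recursion that uses no agent identities, global clock, or participation statistics.
- We prove that it has no drift on any schedule whose recurrent links connect the network, and that no algorithm can be consistent otherwise (Theorem 1).
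- For balanced schedules, we characterize when the centralized MSD is attainable, and prove that the same recursion attains it whenever any algorithm can (Theorems 2 and 3).
- We deduce that $\omega(\ln n)$ combination steps are necessary and sufficient, and obtain the optimal MSD for the participation model of [1] (Corollary 1).

To our knowledge, neither characterization was previously known.

**Notation.** Norms are Euclidean or spectral. Constants $C,c>0$ may change from line to line. The constant $C_1$ may also change, but depends only on the number of agents $K$ and the condition number $\delta/\nu$.

## II. Problem Setup

Each of $K\ge2$ agents draws independent samples $x_{k,1},x_{k,2},\dots$ from its own law $P_k$. The goal is
$$w^o=\arg\min_{w\in\mathbb R^M}J(w),\qquad J=\frac1K\sum_{k=1}^KJ_k,\qquad J_k(w)=\mathbb E\,Q_k(w;x).$$
The empirical risks of [1] arise when $P_k$ is uniform on a dataset.

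**Assumption 1 (Risk and loss functions).** Each $Q_k(\cdot\,;x)$ is convex and twice continuously differentiable, with $\delta$-Lipschitz gradient. Each $J_k$ is $\nu$-strongly convex. Moreover,
$$\mathbb E\|\nabla^2Q_k(w;x)-\nabla^2Q_k(w';x)\|\le\kappa\|w-w'\|,\qquad \mathbb E\|\nabla Q_k(0;x)\|^4\le\bar\sigma^4 .$$

Learning proceeds in an infinite sequence of blocks. In block $i$, each active agent makes one or more local updates, using one fresh sample per update. The active agents then communicate over the links of a combination matrix $A_i=[a_{\ell k,i}]$.

We number all local updates in the network $n=1,2,\dots$ and call $n$ the *time*. The state at time $n$ includes the combination step, if any, that follows update $n$. Let $N_k(n)$ be the number of updates made by agent $k$ up to time $n$, and let $\mathcal F_n$ be the history.

**Assumption 2 (Schedule).** Each $A_i$ is symmetric and stochastic. Its positive off-diagonal entries join active agents and are at least $a_{\min}>0$. The agent $k$ that makes update $n$ is determined by $\mathcal F_{n-1}$, and its sample has law $P_k$ and is independent of $\mathcal F_{n-1}$.

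The active sets, the links and the numbers of local updates may therefore be chosen by an adversary who sees all past samples and iterates.

**Definition 1 (Schedule properties).** A schedule is

- *recurrent* if the links used infinitely often form a connected graph on the $K$ agents;
- *timely* if, for every $\varepsilon>0$ and all large $n$, the links used at times in $(n,\lceil(1+\varepsilon)n\rceil]$ form such a graph;
- *balanced* if $\liminf_nN_k(n)/n>0$ for every $k$.

Balance is the analogue of $q_k>0$. It does not require the shares $N_k(n)/n$ to converge.

Let $s_k(w;x)=\nabla Q_k(w;x)-\nabla J_k(w)$ be the gradient noise, let $R_k$ be its covariance at $w^o$, and let $H=\nabla^2J(w^o)$. A fusion center that minimizes the average of the $K$ empirical risks obtains, to first order,
$$\widehat w_n=w^o-\frac1KH^{-1}\sum_k\bar s_{k,n},\qquad \bar s_{k,n}=\frac1{N_k(n)}\sum_{j\le N_k(n)}s_k(w^o;x_{k,j}).\tag{1}$$
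For a deterministic schedule, the mean-square error of $\widehat w_n$ is exactly
$$\mathrm{MSD}^\star_n=\sum_k\frac{\sigma_k^2}{N_k(n)},\qquad \sigma_k^2=\frac{\operatorname{Tr}(H^{-1}R_kH^{-1})}{K^2}.\tag{2}$$
We call the problem *nondegenerate* if every $\sigma_k>0$.

Our lower bounds cover *unrestricted algorithms*. These know the schedule, and an agent may output any randomized function of the samples that could have reached it along the links used so far. For $0<r\le1/2$, let $\mathcal P_r$ be the set of laws $P'=(P'_k)$ with $|dP'_k/dP_k-1|\le r$ for every $k$. All of them satisfy Assumption 1 with constants $(\nu/2,\delta,2\kappa,2\bar\sigma)$.

## III. Algorithm Development

### A. Averaging on the local count

The drift in [1] arises because frequently active agents contribute more gradients. We instead let agent $k$ keep one estimate $v_k$ of $\nabla J_k$ at a query point $z_k$. The estimate averages all of the agent's own samples, so its weight in the network does not depend on how often the agent is active. When $z_k$ moves, a gradient difference transports $v_k$ to the new point.

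The models $w_k$ track the network average of $z_k-\mu v_k$, and $z_k$ moves toward $w_k$. We take $\mu=2/\nu$. With this large value, the noiseless part of every operation decreases one common energy, regardless of the order of operations.

### B. Choosing the step-size

Every move of $z_k$ adds transport noise, so an optimal MSD calls for vanishing steps. However, an agent that is rarely active needs large steps to keep up. We resolve this conflict by comparing the squared residual $\|w_k-z_k\|^2$ with the statistical scale $1/N_k$.

**Algorithm 1 (Diffusion under arbitrary participation).** Set $\mu=2/\nu$ and $L=2\delta/\nu$, and choose $0<\alpha_0\le1/(8L^2)$. Initialize $w_k=z_k=v_k=0$ and $N_k=0$.

*Local update of agent $k$ with a fresh sample $x$:*
$$\begin{aligned}
N_k&\leftarrow N_k+1,\qquad \alpha=\alpha_0\min\{1,\;N_k\|w_k-z_k\|^2\},\\
z_k'&=z_k+\alpha(w_k-z_k),\\
v_k'&=\nabla Q_k(z_k';x)+(1-1/N_k)\big(v_k-\nabla Q_k(z_k;x)\big),\\
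w_k'&=w_k+(z_k'-\mu v_k')-(z_k-\mu v_k).
\end{aligned}$$
The primed variables then replace the unprimed ones.

*Combination at the end of block $i$, for each active agent:*
$$w_k\leftarrow\tfrac12w_k+\tfrac12\sum_\ell a_{\ell k,i}w_\ell .$$

The output of agent $k$ at time $n$ is its current model $w_{k,n}$.

## IV. Relation with Existing Algorithms

**Exact diffusion.** The correction of $w_k$ and the lazy combination follow exact diffusion [15]. That method essentially corresponds to $\alpha=1$, a small $\mu$ and an instantaneous gradient.

**Recursive gradient estimates.** The recursion for $v_k$ is that of ROOT-SGD [16], which is asymptotically efficient for a single agent. It is also STORM [17] with weight $1/N_k$. Such estimates were combined with gradient tracking on static graphs in [18].

**Zero-gradient-sum and dual-free methods.** Our conservation law and Bregman energy are in the spirit of [9], [19] and [20]. The last of these also relaxes query points toward the model.

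The new ingredients are the step-size rule and an analysis that tolerates noise during disconnections of unbounded length.

## V. Stability Analysis

Define
$$F_k(z)=\mu J_k(z)-\tfrac12\|z\|^2,\qquad e_k=\mu\big(v_k-\nabla J_k(z_k)\big),\qquad \|e\|^2=\sum_k\|e_k\|^2 .$$
Then $I\le\nabla^2F_k\le LI$. The energy of the network relative to a point $u$ is
$$\mathcal E(u)=\sum_k\Big[\tfrac12\|u-w_k\|^2+F_k(u)-F_k(z_k)-\nabla F_k(z_k)^{\mathsf T}(u-z_k)\Big].$$
It lies between $1/2$ and $L/2$ times the sum of the squared distances from $u$ to the $2K$ vectors $w_k,z_k$.

Suppose update $t$ is the $N$-th update of agent $k$. Write $s(\cdot)$ for its gradient noise and $\alpha_t$ for its step-size, and put
$$p=w_k-z_k,\quad g=\nabla F_k(z_k')-\nabla F_k(z_k),\quad w^-=w_k-g,\quad d_t=\alpha_t\|p\|^2 .$$
Substituting into Algorithm 1 gives
$$\begin{gathered}
e_k'=\Big(1-\frac1N\Big)e_k+\xi_t,\qquad w_k'=w^--(e_k'-e_k),\\
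\xi_t=\mu\big[s(z_k')-s(z_k)\big]+\frac\mu Ns(z_k).
\end{gathered}\tag{3}$$
Here $w^-$ and $z_k'$ are $\mathcal F_{t-1}$-measurable, so $\mathbb E[\xi_t\mid\mathcal F_{t-1}]=0$.

If update $t$ ends block $i$, define the *dissipation* $D_t=d_t+\sum_{\ell<\ell'}a_{\ell\ell',i}\|w_\ell-w_{\ell'}\|^2$, evaluated just before the combination. Otherwise let $D_t=d_t$.

**Lemma 1 (Energy).**

(a) At all times $\sum_k(w_k+\nabla F_k(z_k)+e_k)=0$, and the minimizer $u_t$ of $\mathcal E_t$ satisfies $\nabla J(u_t)=-\sum_ke_{k,t}/(\mu K)$.

(b) For every $u$, replacing $(w_k,z_k)$ by $(w^-,z_k')$ lowers $\mathcal E(u)$ by at least $d_t/2$. The combination lowers it by at least $(D_t-d_t)/4$.

(c) For every $\mathcal F_{t-1}$-measurable $u$,
$$\mathbb E[\|\xi_t\|^2\mid\mathcal F_{t-1}]\le2L^2\alpha_td_t+C\,\frac{1+\|z_k-w^o\|^2}{N^2},\tag{4}$$
$$\mathbb E\big[\mathcal E_t(u)+\tfrac14D_t\mid\mathcal F_{t-1}\big]\le\mathcal E_{t-1}(u)+\frac{(w^--u)^{\mathsf T}e_k}N+C\,\frac{1+\|z_k-w^o\|^2+\|e_k\|^2}{N^2}.\tag{5}$$

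*Proof.* See Appendix A. ∎

Many small moves could conceivably carry the iterates far while dissipating little energy. The next lemma rules this out. For an interval $I$ of updates, let $\operatorname{osc}_I$ be the diameter of the set of values that a variable takes from the start to the end of $I$. This includes intermediate values such as $w^-$.

**Lemma 2 (Confinement).** On every sample path, for every agent $k$ and every finite interval $I$,
$$\operatorname{osc}_I(w_k)^2+\operatorname{osc}_I(z_k)^2\le C_1\Big(\sum_{t\in I}D_t+\sum_\ell\operatorname{osc}_I(e_\ell)^2\Big).$$

*Proof.* See Appendix B. ∎

The constant does not depend on the length of $I$. The lemma is a nonlinear, noisy counterpart of the displacement bounds for products of projections in [21].

**Theorem 1 (Zero drift).** Let Assumptions 1 and 2 hold.

(a) There is $\alpha^\star>0$, depending only on $K$ and $\delta/\nu$, with the following property. If $\alpha_0\le\alpha^\star$, then on every schedule all $w_{k,n}$ converge almost surely. On the event that the schedule is recurrent, all the limits equal $w^o$.

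(b) Suppose a deterministic schedule is not recurrent and the problem is nondegenerate. Then, for every $r$, no unrestricted algorithm is consistent at every agent for all laws in $\mathcal P_r$.

*Proof.* See Appendix C for (a) and Appendix E for (b). ∎

## VI. Performance Analysis

### A. Equivalence with the fusion center

This section needs only $\alpha_0\le1/(8L^2)$, so the tuning is independent of the network.

Fix $\beta,\varepsilon\in(0,1)$ and an integer $n_0\ge1/\varepsilon$, and let $n_{j+1}=\lceil(1+\varepsilon)n_j\rceil$. Let $\Omega_n$ be the event that both of the following hold:

- $N_k(t)\ge\beta t$ for all $k$ and all $n_0\le t\le n$;
- in every window $(n_j,n_{j+1}]$ with $n_{j+1}\le n$, each agent updates and the links used form a connected graph.

**Theorem 2 (Approximation error).** Under Assumptions 1 and 2, there are $C,\varepsilon_0>0$, independent of $\varepsilon$ and $n_0$, such that for $\varepsilon\le\varepsilon_0$,
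$$\limsup_{n\to\infty}\;n\,\sup\,\mathbb E\big[\|w_{k,n}-\widehat w_n\|^2\,\mathbb 1_{\Omega_n}\big]\le C\varepsilon^{1/4}.\tag{6}$$
The supremum is over agents, schedules and problems with the given constants. Consequently:

(a) If the schedule is almost surely balanced and timely, then $\sqrt n\,(w_{k,n}-\widehat w_n)\to0$ in probability, even when participation depends on past data.

(b) If the schedule is also deterministic, then $\mathbb E\|w_{k,n}-w^o\|^2=\mathrm{MSD}_n^\star+o(1/n)$, uniformly over problems with the given constants.

*Proof.* See Appendix D. ∎

### B. When the optimal MSD is attainable

The next lemma is a multi-sample version of the classical local minimax bound [22], [23].

**Lemma 3 (Lower bound).** Fix a nondegenerate problem and $r>0$. As $\min_km_k\to\infty$, every estimator $\check w$ based on $m_k$ samples from each agent $k$ satisfies
$$\sup_{P'\in\mathcal P_r}\mathbb E_{P'}\|\check w-w^o(P')\|^2\ge(1-o(1))\sum_k\frac{\sigma_k^2}{m_k}.$$

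*Proof.* See Appendix E. ∎

We therefore call an algorithm *efficient at $P$* if
$$\lim_{r\to0}\;\limsup_{n\to\infty}\;\max_k\sup_{P'\in\mathcal P_r}\frac{\mathbb E_{P'}\|w_{k,n}-w^o(P')\|^2}{\mathrm{MSD}^\star_n(P)}=1 .$$
This requirement covers all agents and all times, including times inside a block.

**Theorem 3 (Optimal MSD).** Under Assumptions 1 and 2, the following are equivalent for a balanced deterministic schedule:

1. Some unrestricted algorithm is efficient at some nondegenerate problem.
2. The schedule is timely.
3. Algorithm 1 is efficient at every nondegenerate problem.

In item 3 the algorithm is tuned with $\nu/2$ in place of $\nu$, so that the tuning is valid throughout $\mathcal P_{1/2}$.

*Proof.* See Appendix E. ∎

### C. Local updates and activation probabilities

**Corollary 1 (Communication and MSD).**

(a) On a balanced deterministic schedule, efficiency requires $\omega(\ln n)$ combination steps by time $n$. Every such growth rate suffices for Algorithm 1 on a suitable schedule.

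(b) Let agent $k$ be active independently with probability $q_k>0$ on a fixed connected graph, and let all links between active agents be used. Let each active agent make $T_i$ updates in block $i$. Suppose $T_i$ is nondecreasing and $T_i\ln i/S_i\to0$, where $S_i=T_1+\dots+T_i$. For almost every schedule, the MSD of each agent after block $i$, conditional on the schedule, is
$$\frac1{K^2S_i}\sum_k\frac{\operatorname{Tr}(H^{-1}R_kH^{-1})}{q_k}+o(1/S_i).\tag{7}$$

*Proof.* See Appendix F. ∎

**Remark 1 (Cost of local updates).** Part (b) covers constant and polynomial $T_i$, and even $T_i=\lceil\exp(i^b)\rceil$ with $b<1$. At a given number of samples, such local updates cost nothing to first order.

**Remark 2 (Cost of heterogeneity).** With the $1/q_k$ rescaling of [1], the block-averaged gradient of agent $k$ at $w^o$ has covariance
$$\frac{R_k}{q_kT}+\frac{1-q_k}{q_k}\nabla J_k(w^o)\nabla J_k(w^o)^{\mathsf T}.$$
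The second term does not shrink with $T$. It is absent from (7), although Algorithm 1 does not know $q_k$.

## VII. Conclusion

Drift can be avoided exactly on recurrent schedules. Among balanced schedules, the centralized MSD can be attained exactly on timely ones. One diffusion recursion achieves both without knowing the schedule.

Several limits remain. Each local risk must be strongly convex, and we do not treat tracking of a moving minimizer. The MSD results are asymptotic and do not cover unbalanced schedules. The constants from Lemma 2 grow very quickly with $K$, so the proven threshold $\alpha^\star$ is very small. We do not claim that the exponent in (6) is sharp.

## Appendix A: Proof of Lemma 1

(a) We have $w_k+\nabla F_k(z_k)+e_k=w_k-z_k+\mu v_k$. The sum of these vectors starts at zero and is preserved by both operations. Hence $\nabla\mathcal E(u)=\mu K\nabla J(u)+\sum_ke_k$.

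(b) Both moves preserve $\sum_k(w_k+\nabla F_k(z_k))$, so the change in $\mathcal E(u)$ does not depend on $u$. For the first move, take $u=z_k$. The change is
$$-p^{\mathsf T}g+\tfrac12\|g\|^2+\big[F_k(z_k)-F_k(z_k')-\nabla F_k(z_k')^{\mathsf T}(z_k-z_k')\big].$$
By convexity, the bracket is at most $\alpha_tp^{\mathsf T}g$. Co-coercivity gives $\|g\|^2\le L\alpha_tp^{\mathsf T}g$, and strong convexity gives $p^{\mathsf T}g\ge d_t$. Since $\alpha_t(1+L/2)\le1/2$, the change is at most $-d_t/2$.

The combination multiplies the stacked models $w$ by $I-\mathcal L/2$, where $\mathcal L=(I-A_i)\otimes I_M$ satisfies $0\le\mathcal L\le2I$. The energy falls by $\frac12w^{\mathsf T}(\mathcal L-\mathcal L^2/4)w\ge\frac14w^{\mathsf T}\mathcal Lw=(D_t-d_t)/4$.

(c) The Hessians of $Q_k$ and $J_k$ both lie between $0$ and $\delta I$, so $s$ is $\delta$-Lipschitz. Thus
$$\|\mu[s(z_k')-s(z_k)]\|^2\le L^2\alpha_td_t.\tag{8}$$
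Also $\|w^o\|\le\bar\sigma/\nu$, so $\mathbb E\|s(w^o)\|^4\le C$. This gives (4). To obtain (5), expand $\frac12\|w^-+e_k/N-\xi_t-u\|^2$ and use part (b), (4) and $L^2\alpha_t\le1/8$. ∎

## Appendix B: Proof of Lemma 2

Regard the $2K$ vectors $w_k,z_k$ as the *positions* $y_a$ of nodes $a$. Give node $a$ the potential $F_a$, equal to $\frac12\|\cdot\|^2$ for $w_k$ and to $F_k$ for $z_k$. Its *charge* is $\theta_a=\nabla F_a(y_a)$. The conjugate $F_a^*$ has a 1-Lipschitz gradient, $y_a=\nabla F_a^*(\theta_a)$, and
$$\mathcal E(u)=\sum_a\big[F_a(u)+F_a^*(\theta_a)-\theta_a^{\mathsf T}u\big].$$

A *kick* adds arbitrary vectors to the charges. An *exchange* simultaneously moves charge $g_{ab}$ from $a$ to $b$ for some set of distinct pairs. With $\Delta_{ab}=y_a-y_b$ and $c_0=1/(2L)$, an exchange must satisfy two conditions:

- $\|g_{ab}\|\le\|\Delta_{ab}\|$ for each pair.
- Performing any subset of the flows lowers $\sum_aF_a^*(\theta_a)$ by at least $c_0\sum\|g_{ab}\|\|\Delta_{ab}\|$, summed over that subset.

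By convexity, the second condition implies $g_{ab}^{\mathsf T}\Delta_{ab}\ge c_0\|g_{ab}\|\|\Delta_{ab}\|$.

By Appendix A, a local update is an exchange followed by the kick $-(e_k'-e_k)$. A combination is also an exchange, since the Laplacian calculation holds for any subset of links. The *cost* $W=\sum\|g_{ab}\|\|\Delta_{ab}\|$ of all exchanges in $I$ is at most $L\sum_ID_t$. From the viewpoint of a subset of nodes, an exchange consists of an internal exchange followed by a kick.

We use the following grouping fact. Given $m$ points, $\Lambda\ge1$ and $r_0>0$, there are $r\in[r_0,(\Lambda+2)^mr_0]$ and a partition into groups of diameter at most $r$, at mutual distances at least $\Lambda r$. To see this, start from singletons with $r=r_0$. Whenever two groups are closer than $\Lambda r$, merge them and multiply $r$ by $\Lambda+2$.

**Claim.** Consider a finite run of exchanges and kicks on at most $m$ nodes. Suppose the initial diameter is at most $E$, and the cumulative kick at each node always has norm at most $E$. Then every node stays within $B_mE$ of its start, where $B_m$ depends only on $m$ and $L$.

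We use induction, with $B_1=1$. Define nominal charges $\tilde\theta_a$ by subtracting the cumulative kicks. Their sum is constant, and their positions $\tilde y_a$ are within $E$ of $y_a$. Let $\Psi=\min_u\mathcal E(u)$, computed from the nominal charges. Its minimizer is fixed, and $\Psi=\sum_aF_a^*(\tilde\theta_a)+\text{const}$. It therefore suffices to show that $\Psi=O(E^2)$ throughout.

We split the run into stretches, using a large $\Lambda$ chosen below. If the current diameter is at most $(\Lambda+2)^mE$, the next stretch is a single step. Then $\Psi=O(E^2)$ before and after it.

Otherwise, group the nodes with $r_0=E$. There are at least two groups. The stretch lasts up to and including the first exchange that brings the summed norms of the flows between groups above $r$, or until the run ends.

Before that exchange, each node has received a cumulative kick of at most $2E+r\le3r$ during the stretch, counting flows from other groups. By induction, each node moves at most $3B_{m-1}r$. If $\Lambda\ge12B_{m-1}$, every pair from different groups therefore has $\|\Delta_{ab}\|\ge\Lambda r/2$.

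In the next two displays, the $O(\cdot)$ constants do not depend on $\Lambda$. Each nominal charge has changed by $O(r)$. Expand $F_a^*$ at the start of the stretch, and replace each $\tilde y_a$ by a common point of its group. The internal flows cancel, so before the final exchange the change in $\Psi$ is at most
$$O(r^2)-\sum_{\text{cross}}g_{ab}^{\mathsf T}\Delta_{ab}\le O(r^2)-\tfrac12c_0\Lambda r\sum_{\text{cross}}\|g_{ab}\|.$$
Since $\nabla F_a^*$ is 1-Lipschitz and $\|\theta_a-\tilde\theta_a\|\le E$, the final exchange changes $\Psi$ by at most
$$\sum\|g_{ab}\|\big(2E-c_0\|\Delta_{ab}\|\big)\le O(r^2)-\tfrac14c_0\Lambda r\sum_{\text{cross}}\|g_{ab}\|,$$
provided $c_0\Lambda\ge8$. Here we used that internal flows have norm $O(r)$.

The total change over a completed stretch is thus at most $O(r^2)-c_0\Lambda r^2/4$. Fix $\Lambda$ so that this is negative. Within the stretch, $\Psi$ exceeds its starting value by at most $O(r^2)=O(E^2)$. Induction over the stretches gives $\Psi=O(E^2)$ throughout, which proves the claim.

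Now allow any initial positions. Take $m=2K$ and $E=\max_\ell\operatorname{osc}_I(e_\ell)$. Group the nodes with any $r_0>E+\sqrt W$ and with $\Lambda=4B_m+2$. While the flows between groups total at most $r$, the claim keeps each node within $2B_mr$ of its start. Pairs from different groups then have $\|\Delta_{ab}\|\ge2r$. So these flows, including those of the next exchange, total at most $W/(2r)\le r/2$. The total therefore never exceeds $r$, and all displacements are $O(E+\sqrt W)$. ∎

## Appendix C: Proof of Theorem 1(a)

Write $\mathcal E_t=\mathcal E_t(w^o)$ and $V_t=\mathcal E_t+\|e_t\|^2$. In sums over $t$, the symbols $N$ and $e_k$ refer to the updating agent, as in (3). For a bounded stopping time $\tau$, define
$$\mathsf D=\mathbb E\sum_{t\le\tau}D_t,\qquad \mathsf S=\mathbb E\sum_{t\le\tau}\frac{\|e_k\|^2}N,$$
$$\mathsf Q=\|e_0\|^2+\mathbb E\sum_{t\le\tau}\|\xi_t\|^2,\qquad \mathsf R=1+\mathbb E\sum_{t\le\tau}\frac{1+V_{t-1}}{N^2}.$$
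All of these are finite. By (3) and (4),
$$\mathbb E\|e_\tau\|^2+\mathsf S\le\mathsf Q\le2L^2\alpha_0\mathsf D+C\mathsf R.\tag{9}$$

**Oscillation of the errors.** Fix an agent $\ell$ and an interval $I$. Let $\Xi$ be the largest norm of a partial sum of its $\xi_t$ from the start of $I$. Let $S$ be the sum of $\|e_\ell\|^2/N$ over its updates in $I$. We show that
$$\operatorname{osc}_I(e_\ell)\le4\Xi+6\sqrt S.\tag{10}$$
Measure subintervals by the sum of $1/N$ over the updates of $\ell$. On a subinterval of measure at most 2, relation (3) and Cauchy–Schwarz bound the change of $e_\ell$ by $2\Xi+\sqrt{2S}$. This proves (10) if $I$ has measure at most 2. Otherwise, every time in $I$ lies in a subinterval of measure between 1 and 2, and somewhere in that subinterval $\|e_\ell\|^2\le S$. Hence $\|e_\ell\|\le2\Xi+3\sqrt S$ throughout $I$, and (10) follows.

Let $o_{k,i}$ be the oscillation of $w_k$ from the $2^i$-th through the $2^{i+1}$-th update of agent $k$, truncated at $\tau$. For each $k$, every update lies in at most two of these intervals. Lemma 2, (10), Doob's inequality and (9) give
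$$\mathsf O:=\mathbb E\sum_{k,i}o_{k,i}^2\le C_1(\mathsf D+\mathsf Q).\tag{11}$$

**The cross term in (5).** Let $h_k$ be the running mean of the vectors $w^-$ of agent $k$, initially zero. Thus $h_k'=h_k+(w^--h_k)/N$. Put $U=\sum_k(h_k-w^o)^{\mathsf T}e_k$. Since $h_k'$ is predictable,
$$\mathbb E[U_t-U_{t-1}\mid\mathcal F_{t-1}]+\frac{(w^--w^o)^{\mathsf T}e_k}N=\frac{(2w^--h_k-h_k')^{\mathsf T}e_k}N\le\frac{2\|w^--h_k\|\|e_k\|}N .$$
At $N=1$ we have $w^-=h_k=0$. For $2^i<N\le2^{i+1}$, the triangle inequality gives $\|w^--h_k\|\le\sum_{j\le i}2^{j+1-i}o_{k,j}$. By Young's convolution inequality,
$$\mathbb E\sum_{t\le\tau}\frac{\|w^--h_k\|^2}N\le16\,\mathsf O .$$
The same argument gives $\mathbb E\sum_k\|w_{k,\tau}-h_{k,\tau}\|^2\le16\,\mathsf O$. Hence $|\mathbb EU_\tau|\le C_1\sqrt{(\mathbb E\mathcal E_\tau+\mathsf O)\mathsf Q}$.

Set $\mathsf X=\mathbb E\mathcal E_\tau+\mathsf D$. Add the increments of $U$ to (5), sum up to $\tau$, and apply Cauchy–Schwarz and (11):
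$$\tfrac14\mathsf X\le C\mathsf R+C_1\sqrt{(\mathsf X+\mathsf Q)\mathsf Q}.$$
It follows that $\mathsf X\le C\mathsf R+C_1\mathsf Q$. Choose $\alpha^\star$ so that $2L^2\alpha^\star C_1\le1/2$. Then (9) yields
$$\mathbb EV_\tau+\mathsf D+\mathsf Q+\mathsf S\le C\mathsf R.\tag{12}$$

**Bounding $\mathsf R$.** The sum $\lambda_t$ of $1/N^2$ over the first $t$ updates is predictable and at most $2K$. For fixed $n$, define the stopping times $\tau(y)=\max\{t\le n:\lambda_t\le y\}$. Then (12) gives
$$\mathbb EV_{\tau(y)}\le C+C\int_0^y\mathbb EV_{\tau(y')}\,dy',\qquad 0\le y\le2K .$$
Gronwall's inequality bounds $\mathsf R$ uniformly in $n$. Thus $\mathsf D$, $\mathsf Q$ and $\mathsf S$ are finite for $\tau=\infty$.

**Convergence.** Almost surely, $\sum D_t$ and $\sum\|e_k\|^2/N$ are finite, and each agent's martingale $\sum\xi_t$ converges. By (10) every $e_k$ converges, and by Lemma 2 so do all $w_k$ and $z_k$.

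On a recurrent schedule every $N_k\to\infty$. Finiteness of $\sum\|e_k\|^2/N$ then forces $e_k\to0$. Since $d_t\to0$, the limits of $w_k$ and $z_k$ agree. Since $D_t\to0$, the limits agree across every recurrent link. By Lemma 1(a), the common limit satisfies $\nabla J=0$. ∎

## Appendix D: Proof of Theorem 2

Expectations of states at time $t\ge n_0$ are restricted to $\Omega_t$. Expectations of the increments $d_t,D_t,\xi_t$ are restricted to $\Omega_{t-1}$. The events $\Omega_t\in\mathcal F_t$ decrease and the quantities we bound are nonnegative, so this convention preserves the inequalities below.

Constants $C$ do not depend on $\varepsilon$ or $n_0$, while constants $C_0$ may. By (3)–(5), second moments up to time $n_0$ are at most $C_0$.

Let $\Phi_t=\mathcal E_t(u_t)$. Lemma 1(a) gives $\|z_{k,t}-w^o\|^2\le C(\Phi_t+\|e_t\|^2)$. With suprema taken as in (6), put
$$\phi_t=t\sup\mathbb E\Phi_t,\qquad\psi_t=t\sup\mathbb E\|e_t\|^2,\qquad\iota_{t+1}=1+\sqrt{\phi_t\psi_t}+\varepsilon(\phi_t+\psi_t).$$
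For $t>n_0$, apply (5) with $u=u_{t-1}$. Using $N\ge\beta t/2$ and $1/t\le\varepsilon$, we obtain
$$\mathbb E\Phi_t+\tfrac14\mathbb ED_t\le\mathbb E\Phi_{t-1}+C\iota_t/t^2.\tag{13}$$
Multiplying by $t^2$ and summing by parts gives
$$\sum_{t=n_0+1}^nt^2\,\mathbb ED_t\le C_0+C\sum_{t=n_0+1}^n(\phi_{t-1}+\iota_t).\tag{14}$$

**Step 1: contraction over a window.** Let $I=(n,n']=(n_j,n_{j+1}]$, $D_I=\sum_ID_t$ and $\iota^*=\max_I\iota_t$. When a link is used in $I$, its endpoints satisfy $\|w_k-w_\ell\|^2\le D_I/a_{\min}$. At each update, either $N\|p\|^2\le\sqrt\varepsilon$ or $\alpha_t\ge\alpha_0\sqrt\varepsilon$. Therefore
$$\|p\|^2\le\frac{\sqrt\varepsilon}{\beta n}+\frac{D_I}{\alpha_0\sqrt\varepsilon}.$$
On $\Omega_{n'}$, these pairs connect all $2K$ vectors. Lemma 2 carries the bounds to time $n'$:
$$\Phi_{n'}\le C\Big(\frac{\sqrt\varepsilon}n+\frac{D_I}{\sqrt\varepsilon}+\sum_\ell\operatorname{osc}_I(e_\ell)^2\Big).$$
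Since $n'-n\le2\varepsilon n$, relations (3) and (4) and Doob's inequality give $\mathbb E\operatorname{osc}_I(e_\ell)^2\le C(\mathbb ED_I+\varepsilon\iota^*/n)$. Eliminating $\mathbb ED_I$ with (13) yields
$$(1+c\sqrt\varepsilon)\,\mathbb E\Phi_{n'}\le\mathbb E\Phi_n+C\varepsilon\iota^*/n .$$
For small $\varepsilon$, this implies
$$\phi_{n'}\le(1-c\sqrt\varepsilon)\phi_n+C\varepsilon\iota^*.\tag{15}$$
Inside the window, (13) gives $\phi_t\le3\phi_n+C\varepsilon\max_{n<t'\le t}\iota_{t'}$.

**Step 2: the gradient errors.** By (3), $N_k(e_k-\mu\bar s_k)$ is a martingale with increments
$$N\mu[s(z_k')-s(z_k)]+\mu[s(z_k)-s(w^o)].$$
With (8), this gives
$$n\,\mathbb E\|e_{k,n}-\mu\bar s_{k,n}\|^2\le\frac{C_0}n+\frac Cn\sum_{t=n_0+1}^n\Big(t^2\,\mathbb E[\alpha_td_t]+\frac{\phi_{t-1}+\psi_{t-1}}t\Big).\tag{16}$$
Doob's inequality and balance also give $\mathbb E\|\bar s_{k,n}\|^4\le C/n^2$.

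Let $Y_n=\max_{n_0<t\le n}\iota_t$. Step 1 gives $\phi_n\le C_0+C\sqrt\varepsilon\,Y_n$. Relations (14) and (16) give $\psi_n\le C_0+CY_n$. Hence $\iota_{n+1}\le C_0+C\varepsilon^{1/4}Y_n$. Choose $\varepsilon_0$ so that $C\varepsilon_0^{1/4}\le1/2$. Then all these sequences are bounded.

Repeat the argument with upper limits. The initial terms vanish, and $Y=\limsup\iota_t$ satisfies $Y\le1+Y/2$. Therefore
$$\limsup\phi_n\le C\sqrt\varepsilon,\qquad\limsup\psi_n\le C,\qquad\limsup_n\,\sup\frac1n\sum_{t\le n}t^2\,\mathbb ED_t\le C.\tag{17}$$

**Step 3: the transport noise.** We show that almost all dissipation occurs at small step-sizes. Put
$$\eta=\varepsilon^{1/4},\qquad r_t=\sqrt{\eta/t},\qquad G_t=\tfrac12\big(\sqrt{2\Phi_t}-r_t\big)_+^2 .$$
Fix $t$, and write $r=r_t$ and $\rho=\sqrt{2\Phi_{t-1}}$. Then $\|p\|^2\le2\rho^2$. If $\rho<4r$, the step-size rule gives $\alpha_t\le32\alpha_0\eta$. Hence
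$$\tfrac14d_t\mathbb 1_{\rho\ge4r}\ge\frac{\alpha_td_t}{4\alpha_0}-8\eta d_t\ge2L^2\alpha_td_t-8\eta d_t.\tag{18}$$

After the move to $(w^-,z_k')$, write $\mathcal E(u_{t-1})=\frac12\|X\|^2$ with $X\in\mathbb R^{M+1}$. The first $M$ coordinates of $X$ are $w^--u_{t-1}$, and the last accounts for the remaining energy. Lemma 1(b) gives
$$\|X\|^2\le\rho^2-d_t,\qquad 2\Phi_t\le\|X+\zeta\|^2,$$
where $\zeta=e_k/N-\xi_t$ is padded with a zero.

Let $f(X)=\frac12(\|X\|-r)_+^2$. Its derivative with respect to $\|X\|^2$ is at least $1/4$ when $\|X\|\ge2r$. Since $d_t\le\rho^2/16$,
$$f(X)\le G_{t-1}+\rho(r_{t-1}-r_t)-\tfrac14d_t\mathbb 1_{\rho\ge4r}.$$
The gradient of $f$ is 1-Lipschitz, and $f$ vanishes on the ball of radius $r$. Thus
$$G_t\le f(X+\zeta)\le f(X)+\nabla f(X)^{\mathsf T}\zeta+\tfrac12\|\zeta\|^2\mathbb 1_{\|X\|+\|\zeta\|>r}.$$
The linear term has conditional mean at most $\rho\|e_k\|/N$.

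Split $\zeta=\zeta_1+\zeta_2$, where $\zeta_2=(e_k-\mu s(z_k))/N$. By (8), $\|\zeta_1\|^2\le L^2\alpha_td_t\le\rho^2$. The quadratic term is therefore at most
$$L^2\alpha_td_t+\|\zeta_2\|^2\big(\mathbb 1_{\rho>r/4}+\mathbb 1_{\|\zeta_2\|>r/2}\big).$$
We have $\|\zeta_2\|\le C(\|s(w^o)\|+\rho+\|e\|)/t$, and $\mathbb E(\rho^2+\|e\|^2)=O(1/t)$ by (17). By Markov's inequality, the first indicator contributes at most $(C\phi_{t-1}/\eta+o(1))/t^2$ in expectation. By the fourth moment bound on $s(w^o)$, the second contributes $o(1/t^2)$.

Combining these estimates with (17) and (18) gives, uniformly,
$$L^2\,\mathbb E[\alpha_td_t]\le\mathbb EG_{t-1}-\mathbb EG_t+8\eta\,\mathbb Ed_t+\frac{C\varepsilon^{1/4}+o(1)}{t^2}.$$
Multiply by $t^2$ and sum by parts, using $G_t\le\Phi_t$ and (17). The upper limit of $n^{-1}\sum_{t\le n}t^2\,\mathbb E[\alpha_td_t]$ is at most $C\varepsilon^{1/4}$. The same bound then holds for the left side of (16).

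**Step 4: comparison with (1).** Let $u(y)$ solve $\nabla J(u)=-y$. This map is $(1/\nu)$-Lipschitz, and Assumption 1 gives $\|u(y)-w^o+H^{-1}y\|\le C\|y\|^2$. Since $\|w_{k,n}-u_n\|^2\le2\Phi_n$, Lemma 1(a) yields
$$\|w_{k,n}-\widehat w_n\|^2\le C\Big(\Phi_n+\sum_\ell\|e_{\ell,n}-\mu\bar s_{\ell,n}\|^2+\sum_\ell\|\bar s_{\ell,n}\|^4\Big).$$
This proves (6).

On a timely schedule, every late window contains two consecutive connected subwindows of relative length about $\varepsilon/3$. Each agent is active in a block that ends in the second subwindow. That block starts inside the window, because an earlier block ends in the first subwindow. So each agent updates in the window.

For (b), $\Omega_n$ therefore holds for all $n$ once $\beta$ is small and $n_0$ is large. Let $\varepsilon\to0$ and use (2). For (a), first choose $\beta$ so that all $\liminf N_k(n)/n$ exceed $\beta$ with probability near one. Then choose $\varepsilon$ small, and finally $n_0$ so large that $\bigcap_n\Omega_n$ has probability near one. Markov's inequality completes the proof. ∎

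## Appendix E: Proofs of Lemma 3, Theorem 1(b) and Theorem 3

**Lemma 3.** We use the van Trees argument [22]. Let $\varphi_k=H^{-1}s_k(w^o;x)/K$, so that $\mathbb E\|\varphi_k\|^2=\sigma_k^2$. Choose bounded zero-mean functions $\chi_k$ close to $\varphi_k$ in mean square. Let $P_k^\theta$ have density $1+\theta_k^{\mathsf T}\chi_k$ with respect to $P_k$. For small $\theta$, these laws lie in $\mathcal P_r$. By the implicit function theorem, $w^o(\theta)$ is continuously differentiable, with
$$\partial w^o/\partial\theta_k\big|_{\theta=0}=-\mathbb E[\varphi_k\chi_k^{\mathsf T}].\tag{19}$$

Draw $\theta$ from a smooth prior that is supported near zero and has finite Fisher information. Let $Z_k$ be the gradient in $\theta_k$ of the joint log-density of $\theta$ and the samples. Put $Z=\sum_kZ_k/m_k$. Integration by parts and the orthogonality of scores give
$$\mathbb E\big[(\check w-w^o(\theta))^{\mathsf T}Z\big]=\sum_k\frac{\mathbb E\operatorname{Tr}(\partial w^o/\partial\theta_k)}{m_k},$$
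$$\mathbb E\|Z\|^2=\sum_k\frac1{m_k}\,\mathbb E\!\int\frac{\|\chi_k\|^2\,dP_k}{1+\theta_k^{\mathsf T}\chi_k}+O\Big(\frac1{\min_km_k^2}\Big).$$
Take $\chi_k$ close to $\varphi_k$, then the support of the prior small, and then $\min_km_k$ large. Both right sides are then, in absolute value, within any prescribed relative error of $\sum_k\sigma_k^2/m_k$. The Cauchy–Schwarz inequality proves the lemma. ∎

**Theorem 1(b).** Take agents $k$ and $\ell$ in different components of the graph of recurrent links. Only finitely many samples of $\ell$ can ever reach $k$. By (19), a small tilt of $P_\ell$ alone changes $w^o$. The two resulting laws of everything that $k$ can observe are mutually absolutely continuous. Its estimates therefore cannot converge in probability to different constants under the two laws. ∎

**Theorem 3.** Item 3 clearly implies item 1. Item 2 implies item 3 by Theorem 2(b), because $\sigma_k^2(P')\to\sigma_k^2(P)$ uniformly on $\mathcal P_r$ as $r\to0$.

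Suppose item 2 fails. Then, for some $\varepsilon>0$ and infinitely many $n$, the links used in $(n,n']$ form a disconnected graph, where $n'=\lceil(1+\varepsilon)n\rceil$. Some component $\mathcal C$ makes at most half of the updates in this window. At time $n'$, an agent in $\mathcal C$ has access to at most $N_\ell(n')$ samples of each $\ell\in\mathcal C$, and at most $N_\ell(n)$ samples of each $\ell\notin\mathcal C$. The corresponding sum in Lemma 3 exceeds $\mathrm{MSD}^\star_{n'}$ by
$$\sum_{\ell\notin\mathcal C}\sigma_\ell^2\Big(\frac1{N_\ell(n)}-\frac1{N_\ell(n')}\Big)\ge\frac{\varepsilon n}{2n'^2}\min_\ell\sigma_\ell^2 .$$
By balance, this is at least a fixed fraction of $\mathrm{MSD}^\star_{n'}$, and the fraction does not depend on $r$. So item 1 fails. ∎

## Appendix F: Proof of Corollary 1

(a) By Theorem 3, the schedule must be timely. For every $\varepsilon$, it then eventually contains a combination step in each interval $(n,(1+2\varepsilon)n]$. This forces $\omega(\ln n)$ steps. Conversely, full participation on a connected graph is balanced and timely whenever $S_{i+1}/S_i\to1$, and this ratio may tend to one arbitrarily slowly.

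(b) By Hoeffding's inequality, the count of agent $k$ after block $i$ differs from $q_kS_i$ by more than $yS_i$ with probability at most $2\exp(-2y^2S_i/T_i)$. This is summable in $i$, so $N_k/S_i\to q_k$ almost surely.

By the Borel–Cantelli lemma, for all large $i$ every link is used during the $C\ln i$ blocks preceding block $i$. These blocks contain $O(T_i\ln i)=o(S_i)$ updates. The schedule is thus almost surely balanced and timely. It is independent of the data, so Theorem 2(b) applies conditionally and gives (7). ∎
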